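# A Wilks Bound for Latent Supervised Learning with Survival Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent supervised learning for survival data, an unknown hyperplane in $p$ covariates separates two groups with proportional hazards. The likelihood ratio for the hyperplane does not obey Wilks' theorem, and for $p\ge2$ its limit involves the unknown covariate and censoring distributions. We show that it can be calibrated without them. Let $p$ be fixed, and let the log hazards ratio $\beta_n$ tend to zero with $n\beta_n^2\to\infty$. Under regularity conditions that require no linearity or symmetry of the covariates, the partial likelihood ratio statistic has a limit whose moment generating function on $[0,1/2)$ is at most that of $\chi^2_{4p}$, and whose mean is at least $2p$. The critical value $(2\sqrt p+z_\alpha)^2$ then gives asymptotically conservative confidence sets that shrink at the rate of the estimator, without resampling or a test set. The bound follows from a general theorem. In any Gaussian shift experiment on $\mathbb R^p$ whose log likelihood has stationary, nondegenerate noise increments that are self-similar of index $H\in(0,1)$, the likelihood ratio statistic has mean at least $p/H$, and its moment generating function on $[0,1/2)$ is at most that of $\chi^2_{2p/H}$. The factor two cannot be improved within this class.

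**Keywords:** Censoring; Change Plane; Confidence Sets; Cox Model; Gaussian Random Fields; Mutual Information; Nonregular Models; Wilks' Theorem.

## 1 Introduction

Latent supervised learning estimates a classifier from an outcome that carries indirect information about an unobserved label. Wei and Kosorok (2013) developed it for censored survival outcomes. One observes $Y=\min(T,C)$, $\delta=1\{T\le C\}$ and $X\in\mathbb R^p$, where the lifetime $T$ has conditional hazard

$$h(t|x)=\exp\big(\beta\,1\{\omega_0^Tx-\gamma_0\ge0\}\big)\,h_0(t). \tag{1}$$

They studied consistency of a sieve estimator of $\theta_0=(\omega_0,\gamma_0)$. They left inference open and assessed their fits on held-out patients.

In a regular model, Wilks' theorem would settle the matter: the likelihood ratio statistic would be asymptotically $\chi^2_p$ whatever the design. Model (1) is not regular. When $\beta$ is small and $n\beta^2$ is large, the statistic behaves like

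$$R=\sup_{u\in\mathbb R^p}\{2W(u)-\psi(u)\}, \tag{2}$$

where $W$ is a Gaussian field with $E\{W(u)-W(v)\}^2=\psi(u-v)$. Here $\psi$ is a norm determined by the covariates and the censoring along the true hyperplane. For $p=1$, rescaling removes $\psi$. For $p\ge2$, it is an infinite-dimensional nuisance parameter, and each simulated draw of $R$ requires the global maximum of a rough random field.

Our main result is that, for every $p$ and every such $\psi$,

$$Ee^{tR}\le(1-2t)^{-2p}=Ee^{t\chi^2_{4p}}\quad(0\le t<1/2),\qquad ER\ge2p. \tag{3}$$

Each parameter of the hyperplane therefore contributes between two and four degrees of freedom, regardless of the design. This yields a critical value that depends only on $p$ and the level. It also determines, within a factor of two, the mean of the limiting event-weighted misclassification error.

The conclusions for Model (1) concern fixed $p$ and the small-effect regime $\beta\to0$, $n\beta^2\to\infty$. The comparison in (3) is one of moment generating functions, and we do not claim stochastic domination by $\chi^2_{4p}$.

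### 1.1 Related work

For a scalar threshold, the limit (2) has distribution function $(1-e^{-x/2})^2$. This underlies the confidence sets of Siegmund (1988) and Hansen (2000), and we use Hansen's small-effect regime. Yu and Fan (2021) and Lee et al. (2021) studied regression with a multivariate threshold boundary, where Gaussian field limits arise in that regime. Their inference relies on simulation or the bootstrap. Our derivation of the limit for Model (1) follows the same general pattern. The new point is the bound (3).

Model (1) was developed further by Wei and Kosorok (2018). For a fixed effect, Deng et al. (2022) proved an $n$ rate and proposed an $m$-out-of-$n$ bootstrap, and Kang et al. (2022) justified a parametric bootstrap for change-plane regression. Smoothing the indicator gives normal limits at a slower rate (Seo and Linton, 2007). Universal inference (Wasserman et al., 2020) avoids limit theory by splitting the sample. Concentration and entropy methods give Wilks-type bounds in general settings (Boucheron and Massart, 2011), but they do not identify the constant multiplying the dimension.

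Our proof belongs to a line of work relating Gaussian suprema to information. Mourtada (2023) studied the Gaussian Shtarkov integral. Zadik (2026) compared Gaussian width with an integrated Bayes risk, and Pathak and Zhivotovskiy (2026) obtained related identities. Explicit constants in such comparisons appear in the preprints arXiv:2612.31552 and arXiv:2612.49174. The half of inequality (8) below with $r\ge1$ is of this kind, and we claim no priority for it. We combine it with a reverse inequality for $r\le1$ and an average over scales to obtain (3).

Three further ideas are borrowed. We use the relation between mutual information and mean square error of Guo et al. (2005), and the Gaussian-channel form of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). The sign argument in Lemma 1 is modeled on the theorem of Aishwarya and Li (2024) that contracting the input of a Gaussian channel reduces information.

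### 1.2 Outline

Section 2 defines the confidence set and the limiting field. Section 3 proves the bound for Gaussian experiments, and Section 4 transfers it to censored data. Section 5 gives two examples that limit how far the constants can be improved. Section 6 discusses open questions. Two auxiliary results are proved in the appendices.

## 2 Methodology

### 2.1 The Confidence Set

For $\theta=(\omega,\gamma)$ with $|\omega|=1$, let $g_\theta(x)=1\{\omega^Tx-\gamma\ge0\}$, and write $g_0=g_{\theta_0}$. The log partial likelihood is

$$L_n(\theta,\beta)=\sum_{i=1}^n\delta_i\Big\{\beta g_\theta(X_i)-\log\sum_{j:Y_j\ge Y_i}e^{\beta g_\theta(X_j)}\Big\}.$$

We orient each hyperplane toward its high-risk side, so that $\beta\ge0$. Fix $B>0$ and a set $\Theta$ of hyperplanes, and put

$$M_n(\theta)=\max_{0\le\beta\le B}L_n(\theta,\beta),\qquad R_n(\theta)=2\Big\{\max_{\Theta}M_n-M_n(\theta)\Big\}.$$

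For $0<\alpha\le1/2$, let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law. The proposed confidence set is

$$\mathcal C_n=\{\theta\in\Theta:R_n(\theta)\le(2\sqrt p+z_\alpha)^2\}. \tag{4}$$

At level 95%, the critical value is 37.4 for $p=5$ and 53.3 for $p=8$. These are the dimensions of the two data examples in Wei and Kosorok (2013).

Coverage does not require global optimization. Replacing $\max_\Theta M_n$ by $M_n(\tilde\theta_n)$, for any estimator $\tilde\theta_n\in\Theta$, can only enlarge (4). The coverage guarantee below thus applies also to sets built from a sieve estimator in $\Theta$.

### 2.2 The Limiting Field

We treat a wider class of limits than Model (1) requires. Let $0<H<1$, and let $\mu$ be a measure on $\mathbb R^p$ for which

$$\psi(u)=\int|u^Tx|^{2H}\mu(dx) \tag{5}$$

is finite and positive for all $u\ne0$. Let $W$ be a continuous centered Gaussian field with $W(0)=0$ and variogram $E\{W(u)-W(v)\}^2=\psi(u-v)$. Define

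$$Z(u)=W(u)-\psi(u)/2,\qquad R=2\sup_uZ(u),\qquad D=p/H.$$

Every continuous variogram that is homogeneous of degree $2H$ has the form (5), by the spectral representation of symmetric stable laws.

The field $Z$ is the log likelihood ratio of a Gaussian shift experiment. The number $D$ is the dimension of its parameter space in the intrinsic metric $\sqrt{\psi(u-v)}$. Change planes have $H=1/2$ and $D=2p$. Other values of $H$ occur in models with cusp singularities (Ibragimov and Has'minskii, 1981). Regular models correspond to the endpoint $H=1$, where $R\sim\chi^2_D$.

## 3 The Wilks Bound

**Theorem 1 (Wilks bound).** *The field $Z$ almost surely has a unique maximizer $\hat u$, and the following hold.*

(a) $Ee^{tR}\le(1-2t)^{-D}$ *for* $0\le t<1/2$.

(b) $D\le ER=E\psi(\hat u)\le2D$.

(c) $P\{R\ge(\sqrt{2D}+z_\alpha)^2\}<\alpha$ *for* $0<\alpha\le1/2$.

We first prove an inequality for finite experiments with a transitive symmetry. Throughout, $I(\cdot\,;\cdot)$ denotes mutual information, and $\xi$ is a standard normal vector independent of everything else. The letters $K$ and $c$ denote positive constants that may change from line to line.

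**Lemma 1.** *Let $U$ take finitely many values, and let $\eta_u$ be vectors in a Euclidean space. Let $f$ be smooth, with bounded first and second derivatives. Suppose that, given $U=u$, the vector $\zeta$ has density proportional to*

$$\exp\{\eta_u^Ty-|y|^2/2-f(y)\}.$$

*If $f$ is convex, then $I(U;\zeta)\le I(U;\eta_U+\xi)$. If $f$ is concave, the inequality is reversed.*

The proof is in Appendix A.

**Lemma 2.** *Let $G$ be a finite abelian group, and let $(\eta_u)_{u\in G}$ be vectors such that $\eta_u^T\eta_v$ depends only on $u-v$. With $U$ uniform on $G$, put*

$$\mathcal I(s)=I(U;\sqrt s\,\eta_U+\xi),\qquad S=\max_{u\in G}\{(\eta_u-\eta_0)^T\xi-|\eta_u-\eta_0|^2/2\}.$$

*For $0<\lambda<1$ and $\sigma=1-\lambda$,*

$$\log Ee^{\lambda S}\le\lambda\int_1^\infty\frac{\mathcal I(r^2)-\mathcal I(1)}{r^2}\,dr+\sigma\int_\sigma^1\frac{\mathcal I(1)-\mathcal I(r^2)}{r^2}\,dr. \tag{6}$$

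*Proof.* Let $\ell_u(y)=\exp(\eta_u^Ty-|\eta_u|^2/2)$, and define

$$\bar\ell_r(y)=\Big\{\frac1{|G|}\sum_u\ell_u(y)^r\Big\}^{1/r},\qquad \bar\ell_\infty=\max_u\ell_u,\qquad F(r)=\log E\bar\ell_r(\xi).$$

Up to normalization, $F(r)$ is the information of order $r$ of Sibson (1969). We have $F(1)=0$ and $F(r)\uparrow F(\infty)$.

Each translation of $G$ preserves the Gram matrix, so it is induced by an orthogonal map. A change of measure, this symmetry, and Hölder's inequality give

$$Ee^{\lambda S}=E\big[\bar\ell_\infty(\xi)^\lambda\ell_0(\xi)^\sigma\big]=E\big[\bar\ell_\infty(\xi)^\lambda\bar\ell_\sigma(\xi)^\sigma\big]\le e^{\lambda F(\infty)+\sigma F(\sigma)}. \tag{7}$$

Fix $r>0$. Let $\zeta$ have density proportional to $\bar\ell_r(y)e^{-|y|^2/2}$. Given $\zeta=y$, draw $U$ with probabilities $\pi(u|y)\propto\ell_u(y)^r$. By symmetry, $U$ is marginally uniform. Direct differentiation gives

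$$r^2\,\partial_r\log\bar\ell_r(y)=\sum_u\pi(u|y)\log\{|G|\pi(u|y)\},$$

and hence $r^2F'(r)=I(U;\zeta)$.

Given $U=u$, the density of $\zeta$ is proportional to

$$\exp\{r\eta_u^Ty-|y|^2/2-(r-1)\log\bar\ell_r(y)\}.$$

The function $\log\bar\ell_r$ is smooth and convex, with bounded first and second derivatives. Lemma 1, applied to the vectors $r\eta_u$, yields

$$r^2F'(r)\le\mathcal I(r^2)\quad(r\ge1),\qquad r^2F'(r)\ge\mathcal I(r^2)\quad(r\le1). \tag{8}$$

Thus $F(\infty)\le\int_1^\infty\mathcal I(r^2)r^{-2}dr$ and $F(\sigma)\le-\int_\sigma^1\mathcal I(r^2)r^{-2}dr$. Insert these in (7). The terms in $\mathcal I(1)$ in (6) cancel, because $\lambda\int_1^\infty r^{-2}dr=\sigma\int_\sigma^1r^{-2}dr$. □

*Proof of Theorem 1.* Steps 1–3 prove (a), Steps 4–5 prove (b), and Step 6 proves (c).

**1) A periodic approximation.** For a constant $c_H>0$,

$$|a|^{2H}=c_H\int_0^\infty(1-\cos ra)\,r^{-1-2H}dr.$$

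Hence $\psi(u)=\int(1-\cos k^Tu)\,\nu(dk)$, where $\nu$ is the image of $c_Hr^{-1-2H}dr\,\mu(dx)$ under $k=rx$. Since $\int|x|^{2H}\mu(dx)<\infty$, we also have $\int\min(2,|k|^2|u|^2)\,\nu(dk)=K|u|^{2H}$.

Let $[k]\in\mathbb Z^p$ be obtained by rounding each coordinate of $k$ toward zero, and put

$$d(u)=\int(1-\cos[k]^Tu)\,\nu(dk)=\sum_{j\in\mathbb Z^p\setminus\{0\}}a_j(1-\cos j^Tu).$$

Here $a_j\ge0$ and $\sum_j a_j<\infty$. So $d$ is the variogram of the stationary covariance $\frac12\sum_j a_j\cos j^Tu$ on the torus $\mathbb R^p/2\pi\mathbb Z^p$. As $|[k]|\le|k|$, scaling and dominated convergence give

$$d(u)\le K|u|^{2H},\qquad s^{2H}d(u/s)=\int\Big(1-\cos\frac{[sk]^Tu}{s}\Big)\nu(dk)\to\psi(u)\quad(s\to\infty). \tag{9}$$

Let $G_N$ be the subgroup of the torus formed by the grid of mesh $2\pi/N$. Choose vectors $(\eta_u)_{u\in G_N}$ whose Gram matrix is the above covariance, so that $|\eta_u-\eta_v|^2=d(u-v)$. For real $x$, let $S_{N,x}$ be the variable $S$ of Lemma 2 for the vectors $e^{x/2}\eta_u$, and let

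$$i(x)=I(U;e^{x/2}\eta_U+\xi).$$

The function $i$ is nonnegative and nondecreasing.

For $x\ge0$, divide the torus into at most $Ke^{Dx/2}$ cubes of side at most $e^{-x/(2H)}$. Given the cube containing $U$, the remaining information is at most $\frac12e^x\max d(u-v)\le K$, where the maximum is over pairs in that cube. Therefore, uniformly in $N$,

$$i(x)\le Dx/2+K\qquad(x\ge0). \tag{10}$$

**2) Averaging over scales.** For $A,b\ge0$, monotonicity and nonnegativity give

$$\int_0^A\{i(x+b)-i(x)\}dx\le b\,i(A+b),\qquad\int_0^A\{i(x)-i(x-b)\}dx\le b\,i(A).$$

Apply (6) to $S_{N,x}$, average over $x\in[0,A]$, and use these bounds with $b=2|\log r|$. By (10),

$$\begin{aligned}\frac1A\int_0^A\log Ee^{\lambda S_{N,x}}dx&\le D\Big\{\lambda\int_1^\infty\frac{\log r}{r^2}dr-\sigma\int_\sigma^1\frac{\log r}{r^2}dr\Big\}+\frac{K_\lambda}A\\&=-D\log(1-\lambda)+\frac{K_\lambda}A.\end{aligned} \tag{11}$$

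The equality holds because the expression in braces is $\lambda+(-\lambda-\log\sigma)$. The constant $K_\lambda$ does not depend on $N$ or $A$.

**3) Passage to the limit.** Fix a finite set $\mathcal U\subset\mathbb R^p$ containing $0$. Let $Z_x$ be defined like $Z$, but with variogram $e^xd(e^{-x/(2H)}u)$. Approximating the points $e^{-x/(2H)}u$, $u\in\mathcal U$, by grid points shows that

$$\liminf_{N\to\infty}Ee^{\lambda S_{N,x}}\ge E\exp\big(\lambda\max_{\mathcal U}Z_x\big).$$

Since $S_{N,x}\ge0$, Fatou's lemma shows that (11) holds with $\max_{\mathcal U}Z_x$ in place of $S_{N,x}$.

By (9), the mean and covariance of $Z_x$ on $\mathcal U$ converge to those of $Z$ as $x\to\infty$. Letting $A\to\infty$ gives

$$E\exp\big(\lambda\max_{\mathcal U}Z\big)\le(1-\lambda)^{-D}.$$

Let $\mathcal U$ increase to a dense set, and put $\lambda=2t$. This proves (a), which implies $ER\le2D$.

**4) The maximizer.** For $b>0$, let $R(b)=\sup_u\{2W(u)-b\psi(u)\}$. By self-similarity, $R(b)$ has the law of $R/b$. Since $R(1/2)<\infty$, we have $Z(u)\to-\infty$ as $|u|\to\infty$, so a maximizer exists. It is unique because a continuous Gaussian process on $\mathbb R^p$ with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

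Now $R(b)\ge R-(b-1)\psi(\hat u)$. Taking $b=1/2$ shows that $\psi(\hat u)$ is integrable. Taking expectations gives $ER/b\ge ER-(b-1)E\psi(\hat u)$ for every $b>0$, with equality at $b=1$. The derivatives at $b=1$ must agree, so $ER=E\psi(\hat u)$.

**5) The lower bound.** Choose $\eta_u\in L^2[0,1]$, $u\in\mathbb R^p$, with $\|\eta_u-\eta_v\|^2=\psi(u-v)$. Let $U$ be uniform on $[0,1]^p$, and observe $\sqrt s\,\eta_U$ in Gaussian white noise. Write $\mathcal I(s)$ for the mutual information and $\hat U$ for the maximum likelihood estimator over $\mathbb R^p$. Then $\hat U-U$ has the law of $s^{-1/(2H)}\hat u$.

By Guo et al. (2005), $\mathcal I'(s)$ is half the minimum mean square error for estimating $\eta_U$. Comparison with the estimator $\eta_{\hat U}$ gives

$$\mathcal I'(s)\le\tfrac12E\psi(\hat U-U)=ER/(2s).$$

On the other hand, $E|\hat u|^{2H}<\infty$, so the differential entropy of $U-\hat U$ is at most $K-(D/2)\log s$. That of $U$ is zero. Hence $\mathcal I(s)\ge I(U;\hat U)\ge(D/2)\log s-K$. Letting $s\to\infty$ gives $ER\ge D$.

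**6) The critical value.** For $r>0$, self-similarity gives

$$P(R\le r^2)=P\{2rW(u)\le r^2+r^2\psi(u)\text{ for all }u\}.$$

Thus $\sqrt R$ has the law of $\sup_u2W(u)/\{1+\psi(u)\}$. This is the supremum of a centered Gaussian process with variance at most one.

By the Gaussian isoperimetric inequality (Borell, 1975), $\sqrt R$ exceeds its median by more than $z\ge0$ with probability at most $1-\Phi(z)$. The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994). Finally, $E\sqrt R<\sqrt{ER}\le\sqrt{2D}$, since $R$ is not constant. These three facts prove (c). □

## 4 Coverage

We now return to Model (1), with $\beta=\beta_n$. The law of $(X,C)$, the baseline hazard and $\theta_0$ do not vary with $n$. Write $\Lambda_0(t)=\int_0^th_0$.

Let $V=\omega_0^TX-\gamma_0$. Let $X^\perp\in\mathbb R^{p-1}$ contain the coordinates of $X$ orthogonal to $\omega_0$, and put $\tilde X=(X^\perp,1)$. For $u\in\mathbb R^p$, let $\theta(u)$ be the parameter of the halfspace $\{V+u^T\tilde X\ge0\}$. This is a smooth chart around $\theta_0$. Define

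$$m(V,X^\perp)=m(X)=E\{1-e^{-\Lambda_0(C)}\mid X\},$$

the probability of observing an event under the baseline hazard. We make the following assumptions.

**A1** The set $\Theta$ is compact and contains a neighborhood of $\theta_0$. On $\Theta$, $Eg_\theta(X)$ is bounded away from $0$ and $1$.

**A2** $\beta_n>0$, $\beta_n\to0$ and $n\beta_n^2\to\infty$.

**A3** $E|X|<\infty$. Given $X^\perp$, the variable $V$ has a uniformly bounded density $f(v|X^\perp)$. Both $f(v|X^\perp)$ and $m(v,X^\perp)$ are almost surely continuous at $v=0$.

**A4** Given $X$, censoring is independent of $T$. For some $\tau$ with $0<\Lambda_0(\tau)<\infty$, we have $C\le\tau$ and $P(C=\tau|X)\ge c>0$.

**A5** For every $u\ne0$,

$$\psi(u):=E\big[f(0|X^\perp)\,m(0,X^\perp)\,|u^T\tilde X|\big]>0. \tag{12}$$

Condition A1 is the usual trimming of very small groups, and A2 is the small-effect regime. Condition A3 allows some covariates to be discrete, and A4 allows censoring to depend on $X$. Condition A5 says that the covariates on the boundary span it. The linearity condition of sliced inverse regression is not used. The function (12) has the form (5) with $H=1/2$, so Theorem 1 applies with $D=2p$.

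**Theorem 2 (Coverage).** *Let the observations be iid from Model (1) with $\beta=\beta_n$, and assume A1–A5. Put $r_n=1/(n\beta_n^2)$, and define $R$ and $\hat u$ from (12).*

(a) *$R_n(\theta_0)$ converges in distribution to $R$, which satisfies (3). Moreover, $\liminf_nP(\theta_0\in\mathcal C_n)>1-\alpha$.*

(b) $\sup_{\theta\in\mathcal C_n}|\theta-\theta_0|=O_P(r_n)$.

(c) *If $\hat\theta_n$ maximizes $M_n$ on $\Theta$, then $n\beta_n^2\int m\,|g_{\hat\theta_n}-g_0|\,dP_X$ converges in distribution to $\psi(\hat u)$. This limit has mean between $2p$ and $4p$.*

*Proof.* Write $k_\theta=g_\theta-g_0$, $s_\theta=|\theta-\theta_0|/r_n$ and $Y(t)=1\{Y\ge t\}$. Let

$$\epsilon(t)=\delta1\{Y\le t\}-e^{\beta_ng_0(X)}\Lambda_0(Y\wedge t),\qquad\epsilon=\epsilon(\tau).$$

This is a bounded martingale with $E(\epsilon|X)=0$. Both $E(\epsilon^2|X)$ and $E\{\Lambda_0(Y)|X\}$ equal $m(X)+O(\beta_n)$, uniformly in $X$. We proceed in five steps.

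**1) Geometry.** The classifiers $g_{\theta(ru)}$ and $g_{\theta(rv)}$ disagree when $V$ lies between $-ru^T\tilde X$ and $-rv^T\tilde X$. By A3 and dominated convergence,

$$E|g_{\theta(ru)}-g_{\theta(rv)}|\le Kr|u-v|,\qquad r^{-1}E\big[m\,|g_{\theta(ru)}-g_{\theta(rv)}|\big]\to\psi(u-v) \tag{13}$$

as $r\to0$. The first bound makes the convergence uniform on compact sets. Similarly, the class $\{k_\theta:|\theta-\theta_0|\le r\}$ has an indicator envelope of probability at most $Kr$. For small $r$ one can take $1\{|V|\le Kr|\tilde X|\}$.

We also have

$$E|k_\theta|\ge c|\theta-\theta_0|\qquad(\theta\in\Theta). \tag{14}$$

Near $\theta_0$, this follows from (13) and A5. Elsewhere, use $E|k_\theta|\ge P\{V(\omega^TX-\gamma)<0\}$. The right side is lower semicontinuous in $\theta$. If it vanished at some $\theta\ne\theta_0$, the hyperplanes proportional to $\theta_0+\rho\theta$ would agree with $g_0$ almost surely for all small $\rho>0$, contradicting the local bound. Compactness gives (14).

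**2) An empirical process bound.** Let $\phi_\theta$ be either $k_\theta(X)\epsilon$ or $|k_\theta(X)|Y(t)$ with $t\le\tau$. These classes have bounded uniform entropy integrals, because halfspaces form a VC class. For such a class, the expected supremum of the centered sum is at most $K\sqrt n$ times the $L^2$ norm of an envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Over $|\theta-\theta_0|\le r$, this is at most $K\sqrt{nr}$.

Apply this with $r=2^jr_n$, $j\ge0$, and note that $\sqrt{nr_n}=1/\beta_n$. Summing over the shells gives

$$\sup_{\theta,t}\frac{\big|\sum_i(\phi_{\theta,i}-E\phi_\theta)\big|}{(1+s_\theta)^{3/4}}=O_P(1/\beta_n). \tag{15}$$

In particular, $\sum_i|k_\theta(X_i)|\le O_P(\beta_n^{-2})(1+s_\theta)$ uniformly in $\theta$.

**3) Decomposition of the likelihood.** Let $P_t$ be the distribution on the risk set at time $t$ with weights proportional to $e^{\beta_ng_0(X_j)}$, and let $\mathrm{Var}_t$ denote variance under $P_t$. Put

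$$w=\beta g_\theta-\beta_ng_0=(\beta-\beta_n)g_0+\beta k_\theta.$$

Then $L_n(\theta,\beta)-L_n(\theta_0,\beta_n)=A_n(w)-Q_n(w)$, where

$$A_n(w)=\sum_i\delta_i\{w(X_i)-P_{Y_i}w\},\qquad Q_n(w)=\sum_i\delta_i\{\log P_{Y_i}e^w-P_{Y_i}w\}.$$

Taylor's formula gives

$$Q_n(w)=\tfrac12e^{O(\|w\|_\infty)}\sum_i\delta_i\mathrm{Var}_{Y_i}(w). \tag{16}$$

The compensator of the linear part vanishes, so

$$A_n(w)=\sum_iw(X_i)\epsilon_i-\sum_jw(X_j)e^{\beta_ng_0(X_j)}\Delta_n(Y_j),\qquad \Delta_n(t)=\int_0^t\frac{\sum_id\epsilon_i(s)}{\sum_lY_l(s)e^{\beta_ng_0(X_l)}}.$$

By A4, with probability tending to one there are at least $cn$ events and at least $cn$ subjects at risk at $\tau$. Lenglart's inequality then gives $\sup_t|\Delta_n(t)|=O_P(n^{-1/2})$. It follows that $A_n(g_0)=O_P(\sqrt n)$.

Also $\sum_i|k_\theta(X_i)|\le n$, so Step 2 gives

$$\beta_nn^{-1/2}\sum_i|k_\theta(X_i)|\le O_P(1)\min\{r_n^{-1/2},r_n^{1/2}(1+s_\theta)\}\le O_P(r_n^{1/4})(1+s_\theta)^{3/4}.$$

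Hence, uniformly in $\theta$,

$$\beta_nA_n(k_\theta)=\beta_n\sum_ik_\theta(X_i)\epsilon_i+o_P(1)(1+s_\theta)^{3/4}. \tag{17}$$

**4) Localization.** Put $a=\sqrt n(\beta-\beta_n)$ and $b=\beta/\beta_n=1+a\sqrt{r_n}$. Let $\tilde P$ be the uniform distribution on the risk set at $\tau$. With probability tending to one, the following hold simultaneously:

- $P_t\ge c\tilde P$ for all $t\le\tau$, so $\mathrm{Var}_t(w)\ge c\,\mathrm{Var}_{\tilde P}(w)$.
- $\tilde Pg_\theta$ is bounded away from $0$ and $1$ on $\Theta$, by A1, A4 and the uniform law of large numbers.
- $\tilde P|k_\theta|\ge cr_n(s_\theta-1)_+$ on $\Theta$, by A4, (14) and (15).

Combining these facts with (16) and the variance inequality of Appendix B gives

$$Q_n(w)\ge c\{a^2+\max(b,1)^2(s_\theta-1)_+\}.$$

By (15) and (17),

$$A_n(w)\le O_P(1)\{|a|+b(1+s_\theta)^{3/4}\}.$$

For large $s_\theta$, the second term of the lower bound dominates $b(1+s_\theta)^{3/4}$. For bounded $s_\theta$, use $b\le1+|a|$, valid once $r_n\le1$. Thus, for each fixed $K$, both $|a|$ and $s_\theta$ are $O_P(1)$, uniformly over the set where $L_n(\theta,\beta)\ge L_n(\theta_0,\beta_n)-K$. This proves (b), and it localizes both maxima in the definition of $R_n(\theta_0)$.

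**5) The local limit.** Let $\theta=\theta(r_nu)$, with $a$ and $u$ bounded. Then $\|w\|_\infty=O(\beta_n)$, $b\to1$, and $\sup_tP_t|k_\theta|=O_P(r_n)$.

Expand the variance in (16). The covariance between $g_0$ and $k_\theta$ contributes $O_P(\sqrt{r_n})$, and the term $(P_tk_\theta)^2$ contributes $O_P(r_n)$. Since $k_\theta^2=|k_\theta|$, the only remaining term involving $\theta$ is $\frac12\beta^2\sum_i\delta_iP_{Y_i}|k_\theta|$.

By (15), uniformly in $t$ and $u$,

$$r_n^{-1}P_t|k_\theta|=\frac{r_n^{-1}E[|k_\theta|Y(t)]}{EY(t)}+o_P(1).$$

The ratio on the right has uniformly bounded supremum and total variation in $t$. We may therefore replace the empirical distribution of the event times by its mean, which is $\{1+O(\beta_n)\}EY(t)\,d\Lambda_0(t)$. With (13), this gives

$$\beta_n^2\sum_i\delta_iP_{Y_i}|k_\theta|=r_n^{-1}E\big[|k_\theta|\Lambda_0(Y)\big]+o_P(1)=\psi(u)+o_P(1).$$

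Together with (17), we obtain, uniformly for bounded $(a,u)$,

$$L_n(\theta(r_nu),\beta)-L_n(\theta_0,\beta)=W_n(u)-\psi(u)/2+o_P(1), \tag{18}$$

where $W_n(u)=\beta_n\sum_ik_{\theta(r_nu)}(X_i)\epsilon_i$.

The summands of $W_n$ are independent, centered, and bounded by $K\beta_n\to0$. By (13), the variogram of $W_n$ converges to $\psi(u-v)$ and is at most $K|u-v|$. Steps 1 and 2 supply the envelope and entropy bounds. The central limit theorem for triangular arrays of processes (van der Vaart and Wellner, 1996, Theorem 2.11.1) shows that $W_n$ converges weakly to $W$, uniformly on compact sets.

The leading terms on the right of (18) do not involve $\beta$. Step 4 and the continuous mapping theorem therefore give $R_n(\theta_0)\rightsquigarrow R$. Theorem 1(c) gives the coverage statement in (a).

Finally, write $\hat\theta_n=\theta(r_n\hat u_n)$. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives $\hat u_n\rightsquigarrow\hat u$. Part (c) follows from (13) and Theorem 1(b). □

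The proof applies along any sequence of pairs $(n,\beta)$ satisfying A2, and the inequality in (a) is strict. Arguing by contradiction, there are constants $\beta_*>0$ and $K_*$ such that $\mathcal C_n$ has coverage at least $1-\alpha$ whenever $0<\beta\le\beta_*$ and $n\beta^2\ge K_*$. Sufficiently small fixed effects are thus covered as well. These two constants may depend on the design.

## 5 Examples

### 5.1 A marker and a categorical variable

Suppose that $X^\perp$ takes exactly $p$ affinely independent values. For instance, the true rule may threshold one continuous marker while the other covariates encode $p$ categories. After a linear change of variable, (12) becomes $\psi(u)=\sum_j|u_j|$.

Then $R$ is a sum of $p$ independent variables with distribution function $(1-e^{-x/2})^2$. Consequently

$$Ee^{tR}=\{(1-2t)(1-t)\}^{-p},\qquad ER=3p.$$

So in no dimension can the $4p$ degrees of freedom in (3) be replaced by fewer than $3p$.

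### 5.2 Rough likelihoods

Take $p=1$ and $\psi(u)=|u|^{2H}$, so that $D=1/H$. We show that $ER/D\to2$ as $H\to0$. The factor two in Theorem 1 is therefore optimal over the class (5).

Fix $q\in(0,1)$ and an integer $J$. Put

$$v_j=2Dq^j,\qquad\rho_j=v_j^{D/2},\qquad N=\lfloor q^{-D/2}/2\rfloor,$$

so that $\psi(\rho_j)=v_j$. Consider the points $\sum_{j=1}^J2\rho_ja_j$ with digits $a_j\in\{0,\dots,N-1\}$. Since $2\rho_j(N-1)\le\rho_{j-1}-\rho_j$, they all lie in $[0,\rho_0]$. For the same reason, two points whose digits first differ at position $j$ are at least $\rho_j$ apart.

On the tree of digits, put independent $N(0,(v_j-v_{j+1})/2)$ variables on the edges at level $j$, and sum along paths. The increments of this process have variance at most those of $W$. Apply the Sudakov–Fernique inequality, and bound the maximum on the tree from below by choosing the best edge at each level. Since $2\log N\sim D\log(1/q)$,

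$$E\max_{[0,\rho_0]}W\ge\{1+o(1)\}\,D\sqrt{(1-q)\log(1/q)}\sum_{j=1}^Jq^{j/2}.$$

The coefficient of $D$ tends to $2$ as $J\to\infty$ and then $q\to1$. Also $R\ge2\max_{[0,\rho_0]}W-2D$. Hence $\liminf_{H\to0}ER/D\ge2$, and Theorem 1(b) gives the matching upper bound.

## 6 Discussion

In the small-effect regime, the number of covariates alone is enough to calibrate a conservative likelihood ratio confidence set for a latent hyperplane. More generally, Theorem 1 shows what remains of Wilks' theorem in self-similar Gaussian experiments. The parameter count is replaced by the intrinsic dimension $D$, and the degrees of freedom can at most double.

The set (4) can be noticeably conservative. For $p=1$ its 95% critical value is 13.3, whereas the exact limiting value is 7.35. Its purpose is to handle $p\ge2$, where the limit involves the design.

Several questions remain open. The best universal constant for $ER/p$ in change-plane models lies between 3 and 4. We do not know whether $R$ is stochastically smaller than $\chi^2_{4p}$, which would permit a smaller critical value. For a fixed effect the local limit is a compound Poisson field, and we do not know whether the upper bound in (3) persists. Finally, although Theorem 1 holds in every dimension, Theorem 2 keeps $p$ fixed. Letting $p$ grow with $n$ would require a Gaussian approximation that is uniform over designs.

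## A Proof of Lemma 1

We use the following identity of Guo et al. (2005). If $E|\eta|^2<\infty$, then

$$\frac d{ds}I(\eta;\sqrt s\,\eta+\xi)=\frac12E\big|\eta-E(\eta\mid\sqrt s\,\eta+\xi)\big|^2.$$

It also holds conditionally on side information independent of $\xi$.

Let $\xi'$ be a further independent standard normal vector. For $t\ge0$, put

$$O_t=\Big(\sqrt t\,\zeta+\xi',\ \frac{\eta_U}{\sqrt{1+t}}+\xi\Big),\qquad J(t)=I(U;O_t).$$

Then $J(0)=I(U;\eta_U+\xi)$. For $t>0$,

$$I(U;\zeta+\xi'/\sqrt t)\le J(t)\le I(U;\zeta)+\frac{E|\eta_U|^2}{2(1+t)}.$$

Lower semicontinuity of mutual information shows that $J(t)\to I(U;\zeta)$ as $t\to\infty$. It remains to find the sign of $J'$.

Write $J(t)=I(U,\zeta;O_t)-I(\zeta;O_t\mid U)$, and differentiate with respect to each of the two signal-to-noise ratios. The identity above and Pythagoras' theorem give

$$2J'(t)=E\big|E(\zeta|U,O_t)-E(\zeta|O_t)\big|^2-\frac{E|\eta_U-E(\eta_U|O_t)|^2}{(1+t)^2}.$$

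Let $b_t(h)$ be the mean of the density proportional to $e^{-\Psi}$, where

$$\Psi(y)=(1+t)|y|^2/2+f(y)-h^Ty.$$

Then $E(\zeta|U,O_t)=b_t(\eta_U+o)$, where $o=t\zeta+\sqrt t\,\xi'$ is a function of $O_t$. If $U'$ is a conditionally independent copy of $U$ given $O_t$, it follows that

$$4J'(t)=E\Big[\big|b_t(\eta_U+o)-b_t(\eta_{U'}+o)\big|^2-\frac{|\eta_U-\eta_{U'}|^2}{(1+t)^2}\Big]. \tag{19}$$

The Jacobian of $b_t$ is the covariance matrix of the density proportional to $e^{-\Psi}$.

If $f$ is convex, then $\nabla^2\Psi\succeq(1+t)\mathrm{Id}$. By the inequality of Brascamp and Lieb (1976), the covariance matrix is at most $(1+t)^{-1}\mathrm{Id}$. Thus $b_t$ is $(1+t)^{-1}$-Lipschitz, and (19) gives $J'\le0$.

If $f$ is concave, let $e$ be a unit vector. Integration by parts under the same density gives

$$\mathrm{Cov}(e^Ty,\partial_e\Psi)=1,\qquad E(\partial_e\Psi)^2=E\,\partial_e^2\Psi\le1+t.$$

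By the Cauchy–Schwarz inequality, the covariance matrix is at least $(1+t)^{-1}\mathrm{Id}$. Hence $(h-h')^T\{b_t(h)-b_t(h')\}\ge|h-h'|^2/(1+t)$, which implies $|b_t(h)-b_t(h')|\ge|h-h'|/(1+t)$. Now (19) gives $J'\ge0$. □

## B A Variance Inequality

Let $g$ and $g_0$ be indicators whose means lie in $[\pi,1-\pi]$, and let $\beta,\beta_0\ge0$. Then $w=\beta g-\beta_0g_0$ satisfies

$$\mathrm{Var}(w)\ge\frac{\pi^2}4\big\{(\beta-\beta_0)^2+\max(\beta,\beta_0)^2E|g-g_0|\big\}.$$

By symmetry, assume $\beta\ge\beta_0$. Let primes denote an independent copy. Then

$$\mathrm{Var}(w)\ge E\big[(w-w')^2\,1\{g=1,g'=0\}\big].$$

The event in the indicator has probability at least $\pi^2$, and on it $w-w'\ge\beta-\beta_0$. If in addition $g_0=0$ or $g_0'=1$, then $w-w'\ge\beta$. This smaller event has probability at least

$$\pi\max\{P(g>g_0),P(g<g_0)\}\ge\frac\pi2E|g-g_0|.$$

Averaging the two resulting lower bounds proves the inequality. □
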